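# Secret Keys for Every Group: A Storage–Transmission Tradeoff for Nonlinear Schemes and Keys of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design problem for cooperative secret key generation. Data is placed at the clients in advance. Later, any group of $g$ clients must be able to agree, by public discussion, on a key that is information-theoretically hidden from any prescribed set of $w$ other clients, who collude. Let $s$ be the storage per client and $t$ the length of the discussion, both in units of the key length. We prove that every such scheme satisfies
$$(t+1)\log(8s)=\Omega\big(\sqrt{\min\{g,w\}}\big).$$
The data may be arbitrarily correlated, the protocols may be nonlinear and interactive, and the key may have any length. Thus, for fixed $0<\delta\le 1/2$, serving all groups among $n$ clients with $n^{1/2-\delta}$ transmissions requires storage $2^{\Omega(n^\delta)}$. The same bound holds for unconditionally secure broadcast encryption. For perfect protocols that attain omniscience of locally reduced data, we obtain the nearly linear bound $t+2=\Omega(\min\{g,w\}/\log^2(8s))$. We also prove a conjecture of Courtade and Halford: at finite packet length, vector-linear protocols can be strictly suboptimal for generating a key from uncoded messages.

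## I. Introduction

This paper asks how much the clients of a network must store if every group of them is to obtain its own secret key (SK) from a few public transmissions.

Csiszár and Narayan [1] determined the largest key that can be extracted from a given source, and asked how much discussion is needed. Courtade and Halford [2] studied this question when each client holds a subset of a collection of independent messages. They characterized the best linear protocols through hypergraph connectivity and showed that splitting packets can help. They conjectured that even the resulting vector-linear protocols are suboptimal. Chan [3] later showed that, for a fixed family of subsets, linear coding becomes optimal as the packet length tends to infinity. Linear protocols for linearly coded data are treated in [4].

These works take the clients' data as given. Courtade and Halford also posed the problem of *designing* the data, under constraints, so that few transmissions suffice. In the application behind their question [5], the data is distributed before it is known which group will need a key, and the natural constraint is storage. Two extreme designs are evident. One message for every subset of clients makes discussion unnecessary but takes exponential storage. One message for every pair takes linear storage but leads to a linear number of transmissions. Could some coded design make both quantities small?

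The question has a long history in cryptography, for conference keys [6]–[8] and for broadcast encryption [9]. Storage bounds are known when communication is absent or minimal [6], [10], [11], and many constructions trade storage for communication [8], [12]. Strong lower bounds on the tradeoff are known for combinatorial schemes, in which clients hold subsets of a pool of keys and use them in a prescribed way [13], [14]. Converses for general schemes are scarce, as Sun [15] observes; his own results concern excluded clients who do not collude. We know of no published converse that rules out a nonlinear scheme with polynomial storage whose discussion is, say, $\log n$ times as long as the key.

Long keys are an essential part of the problem. The cost in [2] counts packets, and the cost in [1] is a rate. A converse for these measures has to hold when the key is far longer than any function of $n$, and no bound on the absolute number of transmitted bits provides this.

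### Our Contributions

Our main result, Theorem 1, is a converse that assumes nothing about the structure of the scheme and does not depend on the key length. Let $t^\star(n,s)$ be the least communication with which every half of $n$ clients can generate a perfect key hidden from the other half, given storage $s$. For even $n\ge 8$ and $s\ge 2n$, Theorem 1 and a simple uncoded design give
$$\frac{\lfloor\sqrt{n/8}\rfloor}{4\log(8s)}-1\;\le\;t^\star(n,s)\;\le\;\frac{2n}{\lfloor\log s\rfloor}.\tag{1}$$
Hence polynomially many transmissions are unavoidable even with storage $2^{n^{0.49}}$.

We do not close the gap between $\sqrt n$ and $n$ in general. Theorem 2 closes it, up to a factor $O(\log s)$, for perfect protocols of omniscience type on arbitrary data. This class includes all vector-linear schemes.

A converse for linear protocols would not by itself cover nonlinear ones. Theorem 3 shows this already in the uncoded model of [2], and so proves the conjecture made there.

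Section II gives the model. Section III proves the storage bounds. Section IV separates nonlinear from vector-linear protocols, and Section V concludes.

## II. System Model and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $Z_{\mathcal C}=(Z_j:j\in\mathcal C)$. All random variables take finitely many values, and logarithms are to base 2.

### A. System Model

There are $n$ clients. A *placement* is any random vector $Z=(Z_1,\dots,Z_n)$, of which client $j$ stores $Z_j$. In the *uncoded* model of [2], there are independent messages $X_i$, uniform on a finite field $\mathbb F$, and $Z_j=(X_i:i\in\mathcal I_j)$ for a family of index sets $\{\mathcal I_j\}$.

After the placement, a group $\mathcal G\subset[n]$ and a disjoint excluded set $\mathcal E$ are announced. A public discussion follows, with transcript $T$, and it results in a key $K$.

### B. Protocols for Group Keys

Our converse uses only the joint distribution of $(Z,T,K)$.

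**Definition 1.** Let $n\ge g+w$, $\kappa>0$ and $0\le\varepsilon<1$. A *$(g,w)$-scheme* with key length $\kappa$, storage $s$, communication $t$ and defect $\varepsilon$ consists of a placement with $H(Z_j)\le s\kappa$ for all $j$, and, for all disjoint $\mathcal G,\mathcal E$ of sizes $g,w$, a pair $(T,K)$ jointly distributed with $Z$ such that

(i) $H(K)\le\kappa$ and $H(T)\le t\kappa$;

(ii) $H(K\mid T,Z_{\mathcal E})-H(K\mid T,Z_j)\ge(1-\varepsilon)\kappa$ for every $j\in\mathcal G$.

The scheme is *perfect* if $\varepsilon=0$.

In a perfect scheme every member of $\mathcal G$ recovers $K$, and $K$ is independent of $(T,Z_{\mathcal E})$. A positive defect allows for leakage and, by Fano's inequality, for decoding errors. When $\kappa=\log|\mathbb F|$, a protocol with $t$ transmissions in the sense of [2] has communication $t$. The placement has to be secure for one use only, and the protocol may depend on $\mathcal E$.

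The definition does not say who produces $T$. It therefore covers one-time broadcast encryption, where a server that knows $Z$ sends a ciphertext $T$ for a uniform message $K$.

**Remark 1.** Private coins are also covered. Let $K_i,K_j$ be the outputs of two clients in an interactive protocol. Given $(T,Z)$, their coins are independent, and the law of the coins of client $j$ depends only on $(T,Z_j)$. Hence $H(K_j\mid T,Z_j)=H(K_j\mid T,Z,K_i)\le H(K_j\mid K_i)$. So a key on which two clients agree can be decoded without the coins.

The optimal linear protocols of [2], [4] discard part of the data and then attain omniscience of the rest. The next definition captures this property without assuming linearity.

**Definition 2.** A perfect scheme is of *omniscience type* if, for every $(\mathcal G,\mathcal E)$, there are functions $Y_j$ of $Z_j$, $j\in\mathcal G$, with $H(K\mid T,Y_j)=0$ and $H(Y_j\mid T,K)=0$.

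Suppose that $Z_j$, $T$ and $K$ are lists of linear forms in a uniform random vector. Then we may take $Y_j$ to be the forms that lie both in the span of $Z_j$ and in the span of $(T,K)$. Thus perfect vector-linear schemes are of omniscience type.

### C. A Simple Design

The upper bound in (1) comes from a standard partitioning idea. Let $s\ge2n$ and $b=\lfloor\log s\rfloor$, and divide the clients into $\lceil n/b\rceil$ cells of size at most $b$. Give one message to every nonempty subset of a cell, and one to every pair of clients. Each client stores at most $2^{b-1}+n-1\le s$ messages.

Suppose $\mathcal G$ meets $c$ cells. Take the $c$ messages of its intersections with these cells, and $c-1$ pair messages that link them within $\mathcal G$. These $2c-1$ messages form a connected hypergraph on $\mathcal G$, and no outsider holds any of them. Call one of them $X_1$. As in [2], connectivity lets the group broadcast $X_1+X_i$ for each of the others in turn. Then $X_1$ is a perfect key, and the number of transmissions is $2c-2<2n/b$.

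## III. Lower Bounds on Storage

Throughout this section, $\nu=\min\{g,w\}\ge4$.

**Theorem 1.** *Every $(g,w)$-scheme with storage $s$, communication $t$ and defect $\varepsilon$, whatever its key length, satisfies*
$$s\;\ge\;\frac{1-\varepsilon}{8}\cdot 2^{\frac{(1-\varepsilon)\lfloor\sqrt\nu/2\rfloor}{4(t+1)}}.$$

**Theorem 2.** *Every perfect $(g,w)$-scheme of omniscience type satisfies*
$$s\;\ge\;\frac18\cdot2^{\sqrt{\nu/(4t+6)}}.$$

The lower bound in (1) is Theorem 1 with $\varepsilon=0$ and $\nu=n/2$. We prove Theorem 2 first, because its proof shows what has to be overcome in the general case.

### A. Reduction to a Fixed Set of Clients

Set
$$h=(t+1)\kappa,\qquad \Delta=(1-\varepsilon)\kappa/2.$$

**Lemma 1.** *For every $\mathcal C\subset[\nu]$ with $|\mathcal C|\le\nu/2$ there is a random variable $U_{\mathcal C}$, jointly distributed with $Z$, such that $H(U_{\mathcal C})\le h$ and*
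$$\frac1\nu\sum_{i=1}^\nu I(U_{\mathcal C};Z_i\mid Z_{\mathcal C'})\ge\Delta\qquad\text{for all }\mathcal C'\subseteq\mathcal C.\tag{2}$$
*If the scheme is of omniscience type, there are also functions $Y_{\mathcal C,i}$ of $Z_i$, $i\in[\nu]$, with*
$$H(Y_{\mathcal C,1},\dots,Y_{\mathcal C,\nu})\le h,\qquad\frac1\nu\sum_{i=1}^\nu H(Y_{\mathcal C,i}\mid Z_{\mathcal C})\ge\Delta.\tag{3}$$

*Proof.* At least $g+w-\nu$ clients lie outside $[\nu]$. We can therefore extend $[\nu]\setminus\mathcal C$ and $\mathcal C$ to disjoint sets $\mathcal G$ and $\mathcal E$ of sizes $g$ and $w$. Let $U_{\mathcal C}=(T,K)$ be the corresponding pair. Its entropy is at most $h$. For $i\in[\nu]\setminus\mathcal C$,
$$I(U_{\mathcal C};Z_i\mid Z_{\mathcal C'})\ge I(K;Z_i\mid T,Z_{\mathcal C'})\ge H(K\mid T,Z_{\mathcal E})-H(K\mid T,Z_i)\ge2\Delta.$$
At least half of $[\nu]$ lies outside $\mathcal C$, which gives (2).

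For (3), take $Y_{\mathcal C,i}=Y_i$ if $i\notin\mathcal C$, and a constant otherwise. These variables are determined by $(T,K)$. For $i\notin\mathcal C$ we have $H(Y_i\mid Z_{\mathcal C})\ge H(K\mid T,Z_{\mathcal C})=\kappa=2\Delta$. ∎

### B. Proof of Theorem 2

For a list $\mathscr A$ of subsets of $[\nu]$, each of size at most $\nu/2$, write $Y_{\mathscr A,i}=(Y_{\mathcal C,i}:\mathcal C\in\mathscr A)$. Fix an integer $k\ge1$. We show by induction on $d$ that, whenever $|\mathcal C|+dk\le\nu/2$, there is a list $\mathscr A$ of length $2^d$ with
$$\frac1\nu\sum_{i=1}^\nu H(Y_{\mathscr A,i}\mid Z_{\mathcal C})\ge2^d\Big(\Delta-\frac{dh}{2k}\Big).\tag{4}$$
The case $d=0$ is (3).

Let $d\ge1$. Take the list for $(\mathcal C,d-1)$ and call its variables $L_1,\dots,L_\nu$. Their joint entropy is at most $2^{d-1}h$. Draw $B_1,\dots,B_{k+1}$ independently and uniformly from $[\nu]$. The expectations, over these indices, of $H(L_{B_j}\mid L_{B_1},\dots,L_{B_{j-1}})$ are nonincreasing in $j$ and sum to at most $2^{d-1}h$. Hence some set $\mathcal B$ of at most $k$ clients satisfies
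$$\frac1\nu\sum_{i=1}^\nu H(L_i\mid Z_{\mathcal B})\le\frac{2^{d-1}h}{k}.$$
Now take the list for $(\mathcal C\cup\mathcal B,d-1)$ and call its variables $R_1,\dots,R_\nu$. For each $i$,
$$\begin{aligned}H(L_i,R_i\mid Z_{\mathcal C})&\ge H(L_i\mid Z_{\mathcal C})+H(R_i\mid L_i,Z_{\mathcal C\cup\mathcal B})\\&\ge H(L_i\mid Z_{\mathcal C})+H(R_i\mid Z_{\mathcal C\cup\mathcal B})-H(L_i\mid Z_{\mathcal B}).\end{aligned}$$
Averaging over $i$ proves (4) for the concatenation of the two lists.

Let $\theta=\lceil h/\Delta\rceil<2t+3$, $d=\lfloor\sqrt{\nu/(2\theta)}\rfloor$ and $k=\max\{1,d\theta\}$. With $\mathcal C=\emptyset$, (4) gives $s\kappa\ge2^d\Delta/2=2^d\kappa/4$. The theorem follows. ∎

### C. Proof of Theorem 1

The preceding proof counts pieces of a client's data. A general protocol singles out no such pieces, so we must count the information that many pairs $(T,K)$ carry about $Z_i$. This information need not add up. Two pairs may overlap in as many as $h$ bits, while each is only guaranteed to contribute $\Delta$.

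We deal with this by excluding clients one at a time, in random order, and sampling pairs $(T,K)$ in *generations* along the way. Earlier generations play two roles. They say little about a random client, because they were sampled before the latest excluded clients were chosen. Yet conditioning on them makes the samples of the current generation nearly independent. Together, these facts let us double the number of samples repeatedly at a small loss per sample.

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_\nu)$ be a random vector and $N\ge1$ an integer. Suppose that for every $\mathcal C\subseteq[\nu]$ with $|\mathcal C|\le2N^2$ there is a variable $U_{\mathcal C}$ that satisfies $I(U_{\mathcal C};Z)\le h$ and (2). Then, for every integer $d\ge0$,*
$$\frac1\nu\sum_{i=1}^\nu H(Z_i)\ge2^d\Big(\Delta-\frac{dh}{N}\Big).$$

We first describe the sampling experiment. It is only a device of the proof, and no secrecy is assumed for several samples taken together.

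Put $k=2N$ and $\ell=Nk=2N^2$. A *label* is a sequence in $[\nu]^\ell$. Independently of $Z$, make the following choices.

- Draw $J_0,J_1,\dots,J_\ell$ independently and uniformly from $[\nu]$. Client $J_0$ is the one whose storage we measure, and $J=(J_1,\dots,J_\ell)$ is the order of exclusion.
- For $a\in[N]$ and $b\in[2^d]$, let $\Gamma_{a,b}$ be the label whose first $ak$ entries are $J_1,\dots,J_{ak}$ and whose remaining entries are fresh, independent and uniform.

We call these choices the *design*. Given the design and $Z$, draw $U_{a,b}$ from the conditional law of $U_{\mathcal C}$ given $Z$, where $\mathcal C$ is the set of entries of $\Gamma_{a,b}$. Draw one more sample $U_*$ in the same way from the label $J$. All these draws are conditionally independent. Thus, for a fixed design, any $r$ samples have mutual information at most $rh$ with $Z$.

We write $\bar I$ for mutual information that is computed with the design fixed and then averaged over the design. It obeys the chain rule and is nonnegative. For a fixed design, a mutual information depends only on the labels of the samples and the indices of the clients that appear in it. So $\bar I$ is unchanged by any substitution that preserves the joint law of those labels and indices.

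Define
$$W_a^r=(U_{a,1},\dots,U_{a,r}),\qquad P_a^r=(W_1^r,\dots,W_{a-1}^r),\qquad V_j=(Z_{J_1},\dots,Z_{J_j}).$$
Here $W_a^r$ consists of $r$ samples of generation $a$, and $P_a^r$ consists of $r$ samples of each earlier generation. In sums over $j$, the index runs over $0,\dots,\ell-1$, and $a=a(j)$ is determined by
$$(a-1)k\le j<ak.$$

The first estimate says that earlier generations carry little information about a random client.

**Lemma 3.** *For $r\le2^d$,*
$$\frac1\ell\sum_j\bar I(P_a^r;Z_{J_0}\mid V_j)\le\frac{rh}{k}.$$

*Proof.* The labels of $P_a^r$ involve only the first $(a-1)k\le j$ entries of $J$. Hence each of $J_0$ and $J_{j+1}$ is uniform and independent of the collection formed by these labels and $J_1,\dots,J_j$. It follows that
$$\bar I(P_a^r;Z_{J_0}\mid V_j)=\bar I(P_a^r;Z_{J_{j+1}}\mid V_j)\le\bar I(P_N^r;Z_{J_{j+1}}\mid V_j).$$
By the chain rule, the right side sums over $j$ to $\bar I(P_N^r;V_\ell)\le\bar I(P_N^r;Z)\le Nrh$. Divide by $\ell=Nk$. ∎

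The second estimate says that earlier generations nearly decouple the current one. Decoupling by conditioning is familiar from the pinning and correlation rounding lemmas [16], [17]. Here the distribution being sampled changes from one generation to the next. The argument still works because the single sample $U_*$ is a typical member of every generation.

**Lemma 4.** *Let $2r\le2^d$, and let $A_a=W_a^r$ and $B_a=(U_{a,r+1},\dots,U_{a,2r})$ be the two halves of $W_a^{2r}$. Then*
$$\frac1\ell\sum_j\bar I(A_a;B_a\mid P_a^{2r},V_j)\le\frac{rh}{N}.$$

*Proof.* For each $j$,
$$\bar I(A_a;B_a\mid P_a^{2r},V_j)\le\sum_{b=r+1}^{2r}\bar I(U_{a,b};W_a^{b-1}\mid P_a^{2r},V_j)\tag{5}$$
$$=\sum_{b=r+1}^{2r}\bar I(U_*;W_a^{b-1}\mid P_a^{2r},V_j)\tag{6}$$
$$\le r\,\bar I(U_*;W_a^{2r}\mid P_a^{2r},V_j).\tag{7}$$
The steps hold for the following reasons.

- For (5), expand $B_a$ by the chain rule. The term for $U_{a,b}$ is conditioned on $U_{a,r+1},\dots,U_{a,b-1}$. Moving these samples from the conditioning into the other argument can only increase it.
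- For (6), condition on $J_1,\dots,J_{ak}$ and on the labels of $W_a^{b-1}$ and $P_a^{2r}$. This fixes the indices in $V_j$, since $j<ak$. Each of $\Gamma_{a,b}$ and $J$ then consists of $J_1,\dots,J_{ak}$ followed by independent uniform entries. So one label may be substituted for the other.
- For (7), $W_a^{b-1}$ is part of $W_a^{2r}$.

Now fix $e\in\{0,\dots,k-1\}$ and let $j_a=(a-1)k+e$. Apply the chain rule to the information that the sequence
$$V_{j_1},\,W_1^{2r},\,V_{j_2},\,W_2^{2r},\,\dots,\,V_{j_N},\,W_N^{2r}$$
carries about $U_*$, and keep only the terms of the $W_a^{2r}$. For a fixed design, $U_*$ is conditionally independent of this sequence given $Z$. Therefore
$$\sum_{a=1}^N\bar I(U_*;W_a^{2r}\mid P_a^{2r},V_{j_a})\le\bar I(U_*;Z)\le h.$$
Summing over the $k$ values of $e$ shows that the sum of (7) over all $j$ is at most $krh$. Divide by $\ell=Nk$. ∎

*Proof of Lemma 2.* For $r\le2^d$, define
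$$\varphi(r)=\frac1\ell\sum_j\bar I(P_a^r,W_a^r;Z_{J_0}\mid V_j).$$
The label $\Gamma_{a,1}$ contains $J_1,\dots,J_j$, and $J_0$ is independent of all the labels. Hence (2) gives $\bar I(U_{a,1};Z_{J_0}\mid V_j)\ge\Delta$. Consequently,
$$\varphi(1)\ge\Delta,\qquad\text{while}\qquad\varphi(2^d)\le\frac1\nu\sum_{i=1}^\nu H(Z_i).\tag{8}$$

Let $2r\le2^d$. Fix $j$, and abbreviate $P=P_a^{2r}$, $A=A_a$, $B=B_a$, $V=V_j$ and $S=Z_{J_0}$. Then
$$\begin{aligned}\bar I(P,A,B;S\mid V)&=\bar I(P,A;S\mid V)+\bar I(B;S\mid P,A,V)\\&\ge\bar I(P,A;S\mid V)+\bar I(B;S\mid P,V)-\bar I(A;B\mid P,V)\\&=\bar I(P,A;S\mid V)+\bar I(P,B;S\mid V)-\bar I(P;S\mid V)-\bar I(A;B\mid P,V).\end{aligned}$$
The first two terms of the last line are equal by symmetry. Each is at least $\bar I(P_a^r,W_a^r;S\mid V)$, because $P$ contains $P_a^r$. Average over $j$, and apply Lemma 3 (with $2r$ in place of $r$) and Lemma 4. Since $k=2N$, we obtain
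$$\varphi(2r)\ge2\varphi(r)-\frac{2rh}{k}-\frac{rh}{N}=2\varphi(r)-\frac{2rh}{N}.$$
So $\varphi(r)/r$ decreases by at most $h/N$ when $r$ is doubled. Applying this $d$ times and using (8) proves the lemma. ∎

*Proof of Theorem 1.* Let $N=\lfloor\sqrt\nu/2\rfloor$, so that $2N^2\le\nu/2$. By Lemma 1, the hypotheses of Lemma 2 hold for $(Z_1,\dots,Z_\nu)$. Put
$$x=\frac{\Delta N}{2h}=\frac{(1-\varepsilon)N}{4(t+1)},\qquad d=\lfloor x\rfloor.$$
Then $dh/N\le\Delta/2$, and Lemma 2 yields
$$s\kappa\ge2^d\,\frac\Delta2\ge2^x\,\frac\Delta4=\frac{(1-\varepsilon)\kappa}{8}\,2^x.\qquad∎$$

**Remark 2.** The bound does not involve $\kappa$. It therefore passes to the limit in the memoryless setting of [1], where the block length grows and the error probability and leakage rate vanish. There, $s$ and $t$ are the ratios of the storage rate and the discussion rate to the key rate.

## IV. Nonlinear Protocols for Uncoded Messages

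We now return to the model of [2]. The family $\{\mathcal I_j\}$ is given, and each transmission is one element of $\mathbb F$. All clients must agree, with probability one, on a key that is uniform on $\mathbb F$ and independent of the transcript. Let $\mathsf S(\{\mathcal I_j\})$ be the least number of transmissions that achieves this.

Take $|\mathbb F|=2^L$ and identify $\mathbb F$ with $\mathbb F_2^L$. Let $\mathsf S_{\rm V}(\{\mathcal I_j\})$ be the least number of transmissions when every transmitted bit is an $\mathbb F_2$-linear function of the message bits. This class contains every protocol that splits packets and codes linearly over a subfield. The key itself need not be linear.

**Theorem 3.** *Let $D\ge1$ be an integer.*

*(a) For all sufficiently large $L$, there is a family with $n<|\mathbb F|$ clients for which $\mathsf S_{\rm V}\ge\mathsf S+D$.*

*(b) For every $L\ge3$, there is a family, with no restriction on $n$, for which $\mathsf S\le1$ and $\mathsf S_{\rm V}\ge D$.*

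Part (a) proves the conjecture of [2] under the assumption $|\mathbb F|>n$ made there. It is consistent with [3], because the family depends on $L$.

Let $Q=2^q$ be the least power of two that exceeds $2L$. Fix integers $R,e\ge1$ and put $m=(2Q(e+1))^2$. The family has $R$ disjoint *banks* of $m$ messages each. Client 1 holds all messages. For each bank and each $e$-element subset of it, there is a client who holds exactly the other $m-e$ messages of that bank. Thus $n=1+R\binom me$.

**Lemma 5.** *For this family, $\mathsf S\le R-1+\lceil Rq/L\rceil$ and $\mathsf S_{\rm V}\ge R-1+Re/L$.*

The protocol below quantizes Hamming weights. Quantization with public helper data appears in [18], and the use of a common shift to keep many numbers away from rounding boundaries appears in [19].

*Proof.* We begin with the upper bound. Sort $\{0,1\}^m$ by Hamming weight, breaking ties arbitrarily, and cut the list into $2Q$ intervals of equal size. Let $v(x)\in\{0,\dots,2Q-1\}$ be the index of the interval that contains $x$. Since $\binom m{m/2}<2^m/\sqrt m$, any $e+1$ consecutive weights account for fewer than $2^m/(2Q)$ strings, and so cannot cover an interval. Hence $|v(x)-v(x')|\le1$ whenever $x$ and $x'$ differ in at most $e$ places.

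Consider one bank. For $p\in[L]$, let $v_p$ be the value of $v$ on the string formed by the $p$th bits of its messages. The $v_p$ are independent and uniform. Client 1 announces the least $\sigma\in\{0,\dots,Q-1\}$ such that
$$(v_p+\sigma)\bmod Q\notin\{0,Q-1\}\qquad\text{for all }p\in[L].$$
Such a shift exists because each $p$ rules out two values and $2L<Q$. The *bank key* has bits $\lfloor(v_p+\sigma)/Q\rfloor\bmod2$.

A client of this bank replaces its missing messages by zeros and obtains each $v_p$ to within $\pm1$. By the choice of $\sigma$, it computes the correct bank key. The shift depends only on the residues $v_p\bmod Q$. Given those residues, the bank key is a fixed translate of the uniform vector $(\lfloor v_p/Q\rfloor)_{p\in[L]}$. So the bank key is uniform and independent of $\sigma$.

Let $K_1,\dots,K_R$ be the bank keys. Client 1 sends the $R$ shifts in $\lceil Rq/L\rceil$ transmissions, and then sends $K_1+K_\rho$ for $\rho=2,\dots,R$. Every client recovers $K_1$, which is independent of the transcript.

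For the lower bound, consider an $\mathbb F_2$-linear protocol with $t$ transmissions. In the space of linear forms on the message bits, let $\mathcal T$ be the span of the transmitted forms, and let $\mathcal V_j$ be the span of the bits held by client $j$. Put
$$\mathcal W=\bigcap_j(\mathcal V_j+\mathcal T),\qquad\lambda=\dim\mathcal W-\dim\mathcal T.$$
The key is invariant under translation of the message bits by $(\mathcal V_j+\mathcal T)^\perp$ for each $j$. It is therefore invariant under the sum of these spaces, which is $\mathcal W^\perp$. Thus the key is a function of the forms in $\mathcal W$, and secrecy forces $\lambda\ge L$. Since $\mathcal T\subseteq\mathcal W\subseteq\mathcal V_j+\mathcal T$, we also have $\dim(\mathcal W\cap\mathcal V_j)\ge\lambda$ for every $j$.

Let $\mathcal W_\rho$ consist of the forms in $\mathcal W$ that involve only bank $\rho$. Choose a message that occurs in one of them, and pass to the subspace of forms in which it does not occur. The dimension drops by at least one. Do this $e$ times. The subspace always contains $\mathcal W\cap\mathcal V_j$ for a client $j$ of this bank who lacks all the chosen messages, so its dimension never falls below $\lambda$. It follows that $\dim\mathcal W_\rho\ge\lambda+e$.

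The spaces $\mathcal W_\rho$ are linearly independent, so $tL+\lambda\ge\dim\mathcal W\ge R(\lambda+e)$. With $\lambda\ge L$, this gives $tL\ge(R-1)L+Re$. ∎

*Proof of Theorem 3.* For (a), take $e=q+1$ and $R=DL$. Lemma 5 gives $\mathsf S\le R-1+Dq$ and $\mathsf S_{\rm V}\ge R-1+Dq+D$. Since $Q\le4L$, we have $n\le1+DL\,m^e=D\cdot2^{O(\log^2L)}$, which is less than $2^L$ for large $L$.

For (b), take $R=1$ and $e=DL$, and note that $q\le L$ when $L\ge3$. ∎

## V. Concluding Remarks

No placement, however it is coded and however long the key, serves every group of $n$ clients against its colluding complement with both $2^{n^{o(1)}}$ storage and $n^{1/2-\delta}$ transmissions, for any fixed $\delta>0$. For perfect protocols of omniscience type, the same holds with $n^{1-\delta}$ transmissions. We have also shown that nonlinear protocols can outperform all vector-linear ones on uncoded messages.

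The gap in (1) remains open. The square root comes from dividing the excluded clients into $N$ generations of $k$ clients each. Lemma 4 needs $N$ to be large compared with $t$, and Lemma 3 needs the same of $k$. We conjecture that the upper bound in (1) gives the correct order for $2n\le s\le2^{n/10}$.
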